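\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ms}{\mathscr}
\newcommand{\msf}{\mathsf}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{-1,1\}^n}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Learning Circuits from the Metric Entropy of Their Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ms{C}_{n,d,s}$ be the class of Boolean functions on $\cube$ computed by circuits of depth $d$ and size $s$. We prove that for every $d\geq3$ this class can be learned from queries, with error $\e$ under the uniform measure, in time
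$$\exp\left(O_d\left((\log N)^{d-1}\,\frac{\log\log\log N}{\log\log N}\right)\right),\qquad N=\frac{16ns}{\e}.$$
This goes below the exponent $(\log s)^{d-1}$ of H{\aa}stad's switching lemma, which algorithms based on Fourier concentration cannot pass. In particular, depth three circuits of polynomial size can be learned in time $n^{o(\log n)}$. We also learn De Morgan formulas with $\ell$ leaves in time $n^{\ell^{1/3+o(1)}}$, where low-degree learning takes $n^{O(\sqrt{\ell})}$, and branching programs with $\ell$ nodes in time $\exp(\widetilde O(\sqrt{\ell}))$, both in the agnostic model. These results follow from one principle: the running time needed to learn a class is controlled by the metric entropy of its random restrictions, provided that the corresponding nets can be searched efficiently.
\end{abstract}

\section{Introduction}

We equip $\cube$ with the uniform probability measure and write $\langle f,g\rangle=\E[fg]$. Every function $f:\cube\to\R$ has a Walsh expansion
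\begin{equation}
f=\sum_{S\subseteq\{1,\ldots,n\}}\hat f(S)\chi_S,\qquad \chi_S(x)=\prod_{i\in S}x_i,
\end{equation}
and its degree is the largest size of a set $S$ with $\hat f(S)\neq0$. Logarithms are in base $2$.

\subsection{Learning constant depth circuits}

All algorithms in this paper are randomized and may query the unknown function at points of their choice. They output a Boolean circuit $h:\cube\to\{-1,1\}$ which has no further access to that function. An algorithm \emph{learns} a class $\ms{F}$ of Boolean functions with error $\e$ if, for every unknown $f\in\ms{F}$, its output satisfies $\PP\{h\neq f\}\leq\e$. It \emph{agnostically learns} $\ms{F}$ with accuracy $\e$ if, for every unknown $g:\cube\to[-1,1]$,
\begin{equation}\label{eq:agnostic}
\langle g,h\rangle\geq\max_{f\in\ms{F}}\,\langle g,f\rangle-\e.
\end{equation}
For Boolean $g$, this says that $\PP\{h\neq g\}\leq\min_{f\in\ms{F}}\PP\{f\neq g\}+\e/2$. In both cases we ask for success with probability $9/10$. Repeating the algorithm and testing its outputs on random points raises this to $1-\delta$, at the cost of a factor polynomial in $\log(1/\delta)$ and a constant factor in $\e$.

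Let $\ms{C}_{n,d,s}$ be the class of functions computed by circuits of depth at most $d$ with at most $s$ gates, where the gates are $\land$ and $\lor$ of unbounded fan-in and the inputs are literals. Constants and literals belong to the class, and the value $1$ stands for true. Linial, Mansour and Nisan \cite{LMN93} learned $\ms{C}_{n,d,s}$ in quasi-polynomial time, by deducing from the switching lemma \cite{Has86} that its members are close to polynomials of low degree. For large $d$, quasi-polynomial time is necessary under cryptographic assumptions \cite{Kha93}. Building on \cite{EI22}, Eskenazis, Ivanisvili and Streck \cite{EIS23} related the number of queries in low-degree learning to metric entropy, and showed that $O_{d,s,\e}(\log n)$ random examples suffice for $\ms{C}_{n,d,s}$. Their algorithm does not improve on the running time of \cite{LMN93}.

The running time is the subject of this paper. Jackson \cite{Jac97} learned circuits of depth $2$ in polynomial time. For $d\geq3$, Tal's Fourier concentration theorem \cite{Tal17} and the algorithm of Kushilevitz and Mansour \cite{KM93} give the time bound
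\begin{equation}\label{eq:tal-time}
n^{O(1)}\exp\Big(O_d\big((\log s)^{d-1}\cdot\log\log s\cdot\log(1/\e)\big)\Big).
\end{equation}
No search for large Walsh coefficients can take the exponent below $(\log s)^{d-1}$. Indeed, $\ms{C}_{n,d,s}$ contains the inner product function on $m=\Omega_d((\log s)^{d-1})$ variables, whose nonzero coefficients all have modulus $2^{-m/2}$. To our knowledge, no earlier algorithm of any kind reaches a smaller exponent. Our main result does so at every depth.

\begin{theorem}\label{thm:main}
Fix $d\geq3$. For $n,s\in\N$ and $\e\in(0,1)$, let $L=\log(16ns/\e)$. The class $\ms{C}_{n,d,s}$ can be learned with error $\e$ in time
\begin{equation}\label{eq:main}
\exp\left(O_d\left(L^{d-1}\,\frac{\log\log L}{\log L}\right)\right).
\end{equation}
\end{theorem}

The exponent $(\log s)^{d-1}$ also marks a barrier in circuit complexity, since a faster learner certifies lower bounds beyond H{\aa}stad's $\exp(\Omega(n^{1/(d-1)}))$. That bound stood for forty years. It was passed in 2026 by OpenAI \cite{OAI26} for depth three. Chukhin then obtained $\exp(\Omega_d((n\log n/\log\log n)^{1/(d-1)}))$ for an explicit function at every depth; see Li and Zhong \cite{LZ26} for an account of this result and further progress. Those works prove that particular functions are hard. Theorem \ref{thm:main} reconstructs every function that is easy, and so it gives a natural proof at the size of Chukhin's bound.

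\begin{corollary}\label{cor:natural}
For every $d\geq3$ there exist $c_d>0$ and an algorithm which, for large $n$, runs in time $2^{n/2}$ and has the following property. It accepts a uniformly random Boolean function with probability $o(1)$, and it accepts with probability at least $2/3$ every function in $\ms{C}_{n,d,s}$, where
$$s=\exp\Big(c_d\big(n\log n/\log\log n\big)^{1/(d-1)}\Big).$$
\end{corollary}

Theorem \ref{thm:main} follows by boosting from an agnostic learner for circuits of depth $d-1$.

\begin{theorem}\label{thm:agnostic}
Fix $d\geq2$. For $n,s\in\N$ and $\e\in(0,1)$, let $L=\log(16ns/\e)$. The class $\ms{C}_{n,d,s}$ can be agnostically learned with accuracy $\e$ in time
\begin{equation}\label{eq:agn-time}
\exp\left(O_d\left(L^{d-1}\,\frac{\log\log L}{\log L}\cdot\log\frac{L}{\e}\right)\right).
\end{equation}
\end{theorem}

Gopalan, Kalai and Klivans \cite{GKK08b} asked for an agnostic learner in the case $d=2$ and pointed out its relation to depth three. An efficient such learner for constant or slowly decreasing $\e$ was found recently in \cite{DNF27}. This is the closest algorithmic work, and we claim nothing new in that range. Theorem \ref{thm:main} needs the opposite range $\e=s^{-\Theta(1)}$. There, for $n\leq s^{O(1)}$, the exponent in \eqref{eq:agn-time} is smaller than that in \eqref{eq:tal-time} by a factor $(\log\log s)^{2-o(1)}$.

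\subsection{Formulas and branching programs}

A De Morgan formula is a binary tree with gates $\land,\lor$ and literals at the leaves. If it has $\ell$ leaves, its spectrum is concentrated up to degree $O(\sqrt\ell)$ \cite{Tal14}, so low-degree learning takes time $n^{O(\sqrt{\ell})}$ for constant error. The inner product function shows again that Fourier concentration cannot give an exponent below $\sqrt\ell$, and thus says nothing when $\ell\geq n^2$. Here our method changes the power of $\ell$.

\begin{theorem}\label{thm:formulas}
De Morgan formulas with $n$ variables and at most $\ell$ leaves can be agnostically learned with accuracy $\e\in(0,1)$ in time
\begin{equation}
\exp\Big(\ell^{1/3}\cdot2^{O(\sqrt{\log(2\ell/\e)})}\cdot\log(2n)\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:bp}
Branching programs with $n$ variables and at most $\ell$ nodes can be agnostically learned with accuracy $\e\in(0,1)$ in time $\exp\big(O(\sqrt{\ell}\log^2(2n\ell/\e))\big)$.
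\end{theorem}

Hence formulas of size $n^{3-c}$ and branching programs of size $n^{2-c}$ can be learned in time $\exp(n^{1-\Omega(c)})$. These sizes match the exponents in the lower bounds of H{\aa}stad \cite{Has98} and Nechiporuk \cite{Nec66}. The powers $\ell^{1/3}$ and $\ell^{1/2}$ are the seed lengths of the pseudorandom generators of Impagliazzo, Meka and Zuckerman \cite{IMZ19}, and the two theorems are counterparts of their results for learning. Earlier, Servedio and Tan \cite{ST17} turned such lower bound techniques into distribution-free learners which save a superpolynomial factor over time $2^n$.

\subsection{Metric entropy and running time}

A class with an explicit net of cardinality $2^{\msf H}$ can be learned from about $\msf H$ examples, but searching the net takes time $2^{\msf H}$. We split the variables into $K$ random blocks and search a net for one block at a time. The numbers of examples for the blocks multiply, whereas the cost of a search enters only polynomially.

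A \emph{restriction} is a vector $\rho\in\{-1,1,*\}^n$, and its coordinates equal to $*$ are \emph{free}. Under the measure $\ms{R}_p$, each coordinate is independently free with probability $p$ and is otherwise a uniform sign. For $f:\cube\to\R$, let $f_\rho(y)$ be the value of $f$ at the point which agrees with $y$ on the free coordinates and with $\rho$ elsewhere. Thus $f_\rho$ is again a function on $\cube$. For a class $\ms{G}$ of functions $\cube\to\{-1,0,1\}$ and $\beta>0$, define
\begin{equation}\label{eq:kappa}
\kappa_\beta(f;\ms{G})=\inf\Big\{\Big\|f-\sum_ic_i\phi_i\Big\|_{L_1}+\beta\sum_i|c_i|:\ c_i\in\R,\ \phi_i\in\ms{G}\Big\}.
\end{equation}
This is a seminorm in $f$, bounded by $\|f\|_{L_1}$.

Let $0<\gamma\leq\beta\leq\frac12$. A \emph{$(\beta,\gamma)$-detector} for $\ms{G}$ with $\msf Q$ queries and time $\msf T\geq2$ is a randomized algorithm of the following kind. It queries a function $v:\cube\to[-1,1]$ at $\msf Q$ points chosen independently of $v$. In time $\msf T$ it then writes a list of circuits computing functions $\cube\to\{-1,0,1\}$. If $|\langle v,\phi\rangle|\geq\beta$ for some $\phi\in\ms{G}$, then with probability at least $\frac12$ the list must contain a function $\psi$ with $|\langle v,\psi\rangle|\geq\gamma$. For example, an algorithm which lists all of $\ms{G}$ is a $(\beta,\beta)$-detector with no queries.

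\begin{theorem}\label{thm:general}
Fix $K\in\N$ and $\e\in(0,1)$, and let $\ms{F}$ be a class of Boolean functions on $\cube$. Suppose that $\ms{G}$ has a $(\beta,\gamma)$-detector with $\msf Q$ queries and time $\msf T$, and that
\begin{equation}\label{eq:hyp}
\forall\ f\in\ms{F},\qquad \beta+\E_{\rho\sim\ms{R}_{1/K}}\,\kappa_\beta(f_\rho;\ms{G})\leq\frac{\e^2}{2^9K}.
\end{equation}
Then $\ms{F}$ can be agnostically learned with accuracy $\e$ in time
\begin{equation}\label{eq:gen-time}
(n\msf T)^{O(1)}\left(\frac{\msf Q+\log\msf T}{\gamma}\right)^{O(K)}.
\end{equation}
\end{theorem}

In particular, suppose that the restrictions are on average within $\e^2/(2^{10}K)$ of a net which can be listed in time $2^{\msf H}$. Then the running time is $n^{O(1)}\exp(O(\msf H+K\log(K\msf H/\e)))$, and it remains to balance $\msf H$ against $K$. For formulas the net is assembled from Boolean functions of low degree. For circuits we take $\ms{G}$ to consist of short CNF formulas, and we replace the listing by a detector in order to control the dependence on $n$.

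\subsection*{Structure of the paper}

Section \ref{sec:2} contains the proof of Theorem \ref{thm:general}, and Section \ref{sec:3} derives Theorems \ref{thm:formulas} and \ref{thm:bp} from it. Section \ref{sec:4} expresses random restrictions of CNF formulas through short ones. Section \ref{sec:5} constructs the detector and proves Theorems \ref{thm:main} and \ref{thm:agnostic} and Corollary \ref{cor:natural}.

\section{Learning one block at a time}\label{sec:2}

In this section we fix $\ms{G}$ and its detector, and abbreviate $\kappa=\kappa_\beta(\,\cdot\,;\ms{G})$ and $\|\cdot\|=\|\cdot\|_{L_2}$. A function is \emph{bounded} if it takes values in $[-1,1]$. The map $\clip(a)=\max\{-1,\min\{1,a\}\}$ does not increase the distance to a bounded function. After decreasing $\gamma$ by a factor less than $2$, we assume that it is a power of $2$.

We shall build a random nonlinear operator which reads few values of its argument and, like a projection, hardly increases the distance to any member of $\ms{F}$. The first step is a boosting procedure of the type used in \cite{TTV09,Fel10}.

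\begin{lemma}\label{lem:block}
There is a random map $\msf A$ from bounded functions to bounded functions, and a number $q=((\msf Q+\log\msf T)/\gamma)^{O(1)}$, with the following properties. The function $\msf Av$ depends only on the values of $v$ at $q$ points chosen independently of $v$. Given these values, it can be evaluated at any point in time $(nq\msf T)^{O(1)}$. Moreover, for all bounded $v$ and $f$,
\begin{equation}\label{eq:block}
\E\|\msf Av-f\|^2\leq\|v-f\|^2+4\kappa(f)+8\beta.
\end{equation}
\end{lemma}

\begin{proof}
Start with $u=0$ and perform at most $t_0=\gamma^{-2}+1$ rounds, each with fresh randomness. In a round, let $R=(v-u)/2$, which is bounded. Run the detector $\lceil\log(2t_0/\beta)\rceil$ times on $R$. Let $\ms{L}$ consist of all listed functions, the function $u$, and their negatives. Estimate $\langle R,\psi\rangle$ for every $\psi\in\ms{L}$ from one uniform sample. By Hoeffding's inequality, a sample of size $O(\gamma^{-2}\log(\msf T/\gamma))$ makes all errors at most $\gamma/4$ with probability at least $1-\beta/(2t_0)$. If some $\psi$ has estimate at least $3\gamma/4$, replace $u$ by $\clip(u+\gamma\psi)$ for the first such $\psi$. Otherwise stop. Let $\msf Av$ be the final $u$.

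The query points of all $t_0$ rounds can be drawn in advance, and the values of $R$ at these points are computed from those of $v$. This gives the assertions on queries and time.

With probability at least $1-\beta$, in every round the estimates are accurate and at least one run of the detector meets its guarantee. Assume this event. At each update we have $\langle R,\psi\rangle\geq\gamma/2$, and so
$$\|v-\clip(u+\gamma\psi)\|^2\leq\|v-u\|^2-4\gamma\langle R,\psi\rangle+\gamma^2\leq\|v-u\|^2-\gamma^2.$$
Thus there are at most $\gamma^{-2}$ updates, and the procedure stops in a round with no large estimate. In that round $|\langle R,\psi\rangle|<\gamma$ for all $\psi\in\ms{L}$. It follows that $|\langle R,u\rangle|\leq\beta$ and that $|\langle R,\phi\rangle|<\beta$ for all $\phi\in\ms{G}$. The latter gives $\langle R,f\rangle\leq\kappa(f)$ by \eqref{eq:kappa}. Therefore
$$\|u-f\|^2=\|v-f\|^2-\|v-u\|^2+4\langle R,f-u\rangle\leq\|v-f\|^2+4\kappa(f)+4\beta.$$
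On the complementary event we use $\|u-f\|^2\leq4$, and \eqref{eq:block} follows.
\end{proof}

The values of $\msf Av$ are integer multiples of $\gamma^{t_0}$ whatever $v$ is. Hence the precision of the arithmetic does not grow when such maps are composed.

We now apply $\msf A$ to each block of a random partition, much as one replaces one block at a time in the pseudorandom generators of Ajtai and Wigderson \cite{AW85}. It is essential that all fibers of a block use the same query points.

\begin{lemma}\label{lem:tensor}
There is a random map $\msf B$ from bounded functions to bounded functions with the following properties. The function $\msf Bv$ depends only on the values of $v$ at $q^K$ points chosen independently of $v$. Given these values, it can be evaluated at any point in time $q^{O(K)}(n\msf T)^{O(1)}$. Moreover, for all bounded $v$ and $f$,
\begin{equation}\label{eq:tensor}
\E\|\msf Bv-f\|^2\leq\|v-f\|^2+8K\big(\beta+\E_{\rho\sim\ms{R}_{1/K}}\kappa(f_\rho)\big).
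\end{equation}
\end{lemma}

\begin{proof}
Place each coordinate independently and uniformly in one of the blocks $J_1,\ldots,J_K$. Let $[y,x]_j$ be the point which equals $y$ on $J_j$ and $x$ elsewhere, and put $v_{j,x}(y)=v([y,x]_j)$. Take independent copies $\msf A_1,\ldots,\msf A_K$ of $\msf A$ and independent uniform points $\xi_1,\ldots,\xi_K\in\cube$. Define
\begin{equation}
(\msf B_jv)(x)=(\msf A_jv_{j,x})\big([x,\xi_j]_j\big)\qquad\mbox{and}\qquad\msf B=\msf B_1\circ\cdots\circ\msf B_K.
\end{equation}

Let $Y_j$ be the set of query points of $\msf A_j$. To compute $(\msf B_jv)(x)$ we need one run of $\msf A_j$ and the values $v([y,x]_j)$ for $y\in Y_j$. Unfolding this recursion, we compute $(\msf Bv)(x)$ with $1+q+\cdots+q^{K-1}$ runs. At the bottom of the recursion every coordinate of $x$ has been overwritten. So $v$ is needed only at the points which, for every $j$, agree on $J_j$ with some element of $Y_j$. There are at most $q^K$ such points, and they depend on neither $x$ nor $v$.

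Fix the partition, an index $j$ and a bounded function $u$. The functions $u_{j,x}$ and $f_{j,x}$ are determined by the coordinates of $x$ outside $J_j$. The point $[x,\xi_j]_j$ is uniform and independent of those coordinates, and $f(x)=f_{j,x}([x,\xi_j]_j)$. Hence \eqref{eq:block} gives
$$\E\|\msf B_ju-f\|^2=\E_x\E\|\msf A_ju_{j,x}-f_{j,x}\|^2\leq\|u-f\|^2+4\E_x\kappa(f_{j,x})+8\beta.$$
Apply this to $u=\msf B_{j+1}\cdots\msf B_Kv$, which is independent of $(\msf A_j,\xi_j)$, and sum over $j$. When the partition and $x$ are random, $f_{j,x}$ has the law of $f_\rho$ with $\rho\sim\ms{R}_{1/K}$. This proves \eqref{eq:tensor}.
\end{proof}

The last step is gradient ascent with $\msf B$ in place of a projection. Approximate projections were used in this way for decision trees in \cite{GKK08a}.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $g$ be the unknown function and let $f\in\ms{F}$ attain the maximum in \eqref{eq:agnostic}. Let $\eta\in(\e/8,\e/4]$ be a power of $2$ and put $m=\eta^{-2}$. Using independent copies $\msf B^{(t)}$ of $\msf B$, define
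\begin{equation}
h_0=0,\qquad h_{t+1}=\msf B^{(t)}\big(\clip(h_t+\eta g)\big),\qquad 0\leq t<m.
\end{equation}
We store $h_{t+1}$ as the randomness of $\msf B^{(t)}$ together with a table of at most $q^K$ values. Filling the table takes at most $q^K$ queries to $g$ and $q^K$ evaluations of $h_t$. Afterwards $h_{t+1}$ is evaluated without reference to $g$ or $h_t$. The costs of the $m$ steps therefore add, and their sum is of the form \eqref{eq:gen-time}.

By \eqref{eq:hyp}, the last term of \eqref{eq:tensor} is at most $\e^2/64\leq\eta^2$. Consequently,
$$\E\|h_{t+1}-f\|^2\leq\E\|h_t-f\|^2-2\eta\,\E\langle g,f-h_t\rangle+2\eta^2.$$
Summing over $t$ and using $\|f\|=1$, we see that $\bar h=\frac1m\sum_{t<m}h_t$ satisfies
$$\E\langle g,f-\bar h\rangle\leq\frac{1+2m\eta^2}{2\eta m}=\frac{3\eta}{2}\leq\frac{3\e}{8}.$$
Let $h=\sign(\bar h-\theta)$ with $\theta$ uniform in $[-1,1]$, so that $\E_\theta h=\bar h$. Since $|\langle g,f-h\rangle|\leq2$, the inequality $\langle g,f-h\rangle\leq\e/2$ holds with probability at least $\e/24$. We repeat the construction $O(1/\e)$ times, estimate each $\langle g,h\rangle$ to within $\e/4$ by sampling, and output the candidate with the largest estimate.
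\end{proof}

\section{Formulas and branching programs}\label{sec:3}

\subsection{De Morgan formulas}

We use two known facts. First, the Walsh coefficients of a Boolean function of degree $j\geq1$ are integer multiples of $2^{1-j}$ \cite[Exercise 1.11]{OD14}. Second, by a theorem of Tal \cite{Tal14}, there is a universal $C\geq1$ such that every $f$ computed by a De Morgan formula with at most $\ell$ leaves satisfies
\begin{equation}\label{eq:tal}
\forall\ t\geq0,\qquad\sum_{|S|\geq t}\hat f(S)^2\leq C\exp\big(-t/(C\sqrt\ell)\big).
\end{equation}
As in \cite{Tal14}, these facts control the degree of a restriction. For $\rho\sim\ms{R}_p$ and $j\geq1$, integrating \eqref{eq:tal} gives
$$\E\sum_{|S|=j}\widehat{f_\rho}(S)^2\leq p^j\sum_S\binom{|S|}{j}\hat f(S)^2\leq\frac{p^j}{j!}\sum_S|S|^j\hat f(S)^2\leq C\big(Cp\sqrt\ell\big)^j.$$
The sum on the left is at least $4^{-j}$ whenever $f_\rho$ has degree $j$. With $C_1=4C^2$, we obtain
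\begin{equation}\label{eq:degree}
\PP\{\deg f_\rho=j\}\leq\big(C_1p\sqrt\ell\big)^j.
\end{equation}
We also need the following standard way of cutting a formula into small pieces; compare \cite{IMZ19,Tal14}.

\begin{lemma}\label{lem:cut}
Let $f$ have a De Morgan formula with at most $\ell$ leaves and let $\ell_0\geq1$. Then $f=\Gamma(f_1,\ldots,f_m)$, where $m\leq4+16\ell/\ell_0$, the function $\Gamma$ has a circuit with $O(m)$ gates of fan-in two, and each $f_i$ is constant or has a De Morgan formula with at most $\ell_0$ leaves.
\end{lemma}

\begin{proof}
Visit the nodes from the leaves upward. Mark a node if its subtree has at least $\ell_0/2$ leaves which lie in the subtree of no previously marked node. The number of these leaves is at most $\ell_0$, and at most $2\ell/\ell_0$ nodes get marked. Now mark also the root and all lowest common ancestors of marked nodes, for a total of at most $1+4\ell/\ell_0$. Each marked node is computed by a formula whose inputs are at most $\ell_0$ literals and at most two lower marked nodes. Substituting constants for the latter gives at most four functions $f_i$. The value of the node is selected among these by $O(1)$ gates.
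\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formulas}]
Choose
$$K=\lceil\ell^{1/3}\rceil,\qquad k=\Big\lceil\sqrt{\log(2^{16}\ell^2/\e^2)}\Big\rceil,\qquad\ell_0=\max\Big\{1,\frac{K^2}{C_1^24^k}\Big\},\qquad\beta=\frac{\e^2}{2^{10}K},$$
and decompose $f$ by Lemma \ref{lem:cut}. We may take $m=\lfloor4+16\ell/\ell_0\rfloor$, so that $m\leq20\ell$ and $m=O(4^k\ell^{1/3})$. Let $\rho\sim\ms{R}_{1/K}$. If $\ell_0=1$, every $f_i$ has degree at most $1$. Otherwise \eqref{eq:degree} gives
$$\PP\{\deg(f_i)_\rho>k\}\leq\sum_{j>k}2^{-kj}\leq2^{-k^2}.$$
In both cases all the functions $(f_i)_\rho$ have degree at most $k$, except with probability $20\ell\,2^{-k^2}\leq\e^2/(2^{11}K)$.

A Boolean function of degree at most $k$ has at most $4^k$ nonzero coefficients, all in $2^{-k}\mathbb{Z}\cap[-1,1]$. Let $\ms{G}$ consist of the functions $\Gamma(\sign P_1,\ldots,\sign P_m)$, where $\Gamma$ is a circuit of the size given by Lemma \ref{lem:cut} and each $P_i$ is a polynomial of degree at most $k$ with such coefficients. This class can be listed in time $\msf T$, where
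$$\log\msf T=O\big(m\log m+mk4^k\log(2n)\big)=\ell^{1/3}2^{O(k)}\log(2n).$$
We use the listing as a $(\beta/2,\beta/2)$-detector. Since $f_\rho\in\ms{G}$ outside the exceptional event,
$$\frac\beta2+\E\,\kappa_{\beta/2}(f_\rho;\ms{G})\leq\beta+\frac{\e^2}{2^{11}K}\leq\frac{\e^2}{2^9K}.$$
Theorem \ref{thm:general} applies. As $\log(1/\beta)=O(k^2)$, the logarithm of \eqref{eq:gen-time} is $\ell^{1/3}2^{O(k)}\log(2n)$.
\end{proof}

\subsection{Branching programs}

A branching program is a directed acyclic graph with one start node and two sinks labeled $\pm1$. Every other node is labeled by a variable and has one outgoing edge for each of its two values. Sinks are not counted in the size. Fixing a variable lets us bypass all nodes that it labels.

\begin{proof}[Proof of Theorem \ref{thm:bp}]
Let $K=\lceil\sqrt\ell\rceil$, $D=\lceil\log(2^{12}K/\e^2)\rceil$ and $\beta=2^{-D}$. Suppose that $x_i$ labels $\ell_i$ nodes of a program for $f$, and call $x_i$ heavy if $\ell_i>K$. There are at most $K$ heavy variables. For $\rho\sim\ms{R}_{1/K}$, let $X$ be the number of free heavy variables and let $Y$ be the sum of $\ell_i$ over the other free variables. Since $2^a\leq1+a$ on $[0,1]$,
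$$\E\,2^X\leq\Big(1+\frac1K\Big)^K\leq e\qquad\mbox{and}\qquad\E\,2^{Y/K}\leq\prod_i\Big(1+\frac{\ell_i}{K^2}\Big)\leq e.$$
In particular $\PP\{Y>KD\}\leq e\beta$.

Let $\ms{G}$ consist of the products of the indicator of a subcube of codimension at most $K$ and a branching program with at most $KD$ nodes. It can be listed in time $\exp(O(KD\log(2nKD)))$. If $Y\leq KD$, then splitting according to the values of the free heavy variables writes $f_\rho$ as a sum of $2^X$ members of $\ms{G}$. Hence
$$\beta+\E\,\kappa_\beta(f_\rho;\ms{G})\leq(1+2e)\beta\leq\frac{\e^2}{2^9K},$$
and Theorem \ref{thm:general} gives the stated time.
\end{proof}

\section{Restrictions of CNF formulas}\label{sec:4}

A \emph{term} is a set of literals in distinct variables. We write $\one_T$ for the indicator of the set of points which satisfy all literals of $T$, and we identify a restriction with the term formed by the literals that it makes true. From now on a \emph{CNF} is a $\{0,1\}$-valued function presented as
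\begin{equation}\label{eq:cnf}
F=\prod_{j=1}^m(1-\one_{T_j}).
\end{equation}
Its \emph{width} is $\max_j|T_j|$ and its \emph{length} is $\sum_j|T_j|$. Let $\ms{S}_{n,r}$ be the class of CNFs of length at most $r$, including the constants $0$ and $1$.

We reduce first the width and then the length. The idea of expanding a restricted CNF as a signed combination of narrow CNFs, and then sparsifying these, comes from the depth three lower bound of \cite{OAI26}. For learning we need a form in which no bound depends on the number of variables.

\subsection{Reducing the width}

The following is a version of the restriction lemma of \cite{OAI26}. The count in its proof is the usual encoding argument for switching lemmas, in the form used in \cite{LWZ21}.

\begin{lemma}\label{lem:width}
Let $F$ be a CNF of width at most $w$, let $1\leq k\leq w$ be an integer and let $0<p\leq k/(22w)$. For every $\rho$, the function $F_\rho$ is a sum, with signs $\pm1$, of $M(\rho)$ CNFs of width at most $k$, where $\E_{\rho\sim\ms{R}_p}M(\rho)\leq2$.
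\end{lemma}

\begin{proof}
Write $F$ as in \eqref{eq:cnf}. Let $\iota(\rho)$ be the least $j$ with $T_j\subseteq\rho$, or $m+1$ if there is none. Define
$$\Phi^\rho=\one_\rho\prod_{j<\iota(\rho)}(1-\one_{T_j})\qquad\mbox{and}\qquad G^\rho=\prod_j\big(1-\one_{T_j\setminus\rho}\big),$$
where the second product runs over those $j<\iota(\rho)$ for which $T_j$ is consistent with $\rho$ and $|T_j\setminus\rho|\leq k$. Write $\rho\to\rho'$ if, for some $j$,
$$\rho'=\rho\cup T_j,\qquad\iota(\rho')=j\qquad\mbox{and}\qquad|T_j\setminus\rho|>k.$$
This forces $j<\iota(\rho)$. We claim that
\begin{equation}\label{eq:recursion}
\Phi^\rho=G^\rho\Big(\one_\rho-\sum_{\rho':\,\rho\to\rho'}\Phi^{\rho'}\Big).
\end{equation}
Both sides vanish unless $\one_\rho(x)=G^\rho(x)=1$, so consider such a point $x$. If $x$ satisfies no $T_j$ with $j<\iota(\rho)$, both sides equal $1$. Otherwise let $T_j$ be the first term that $x$ satisfies. Since $G^\rho(x)=1$, we have $|T_j\setminus\rho|>k$. Thus $\rho\to\rho\cup T_j$, and this is the only successor $\rho'$ with $\Phi^{\rho'}(x)=1$. Both sides then equal $0$.

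Iterating \eqref{eq:recursion} gives the finite expansion
$$\Phi^\rho=\sum_{t\geq0}\ \sum_{\rho=\rho_0\to\cdots\to\rho_t}(-1)^t\,\one_{\rho_t}G^{\rho_0}\cdots G^{\rho_t}.$$
Up to sign each summand is a CNF of width at most $k$, and so is its restriction by $\rho$. Also $F_\rho=(\Phi^\rho)_\rho$ if $\iota(\rho)=m+1$, and $F_\rho=0$ otherwise. Hence $M(\rho)$ may be taken to be at most the number of paths starting at $\rho$.

Let $\mu(\rho)$ be the probability of $\rho$ under $\ms{R}_p$. Freeing one fixed coordinate multiplies $\mu$ by $2p/(1-p)\leq4p$. Every predecessor of $\rho'$ arises by freeing more than $k$ variables of the single term $T_{\iota(\rho')}$. Therefore
$$\sum_{\rho:\,\rho\to\rho'}\mu(\rho)\leq\mu(\rho')\sum_{i>k}\binom wi(4p)^i\leq\mu(\rho')\sum_{i>k}\Big(\frac{4epw}{k}\Big)^i\leq\frac{\mu(\rho')}{2}.$$
By induction, the sum of $\mu(\rho_0)$ over all paths of length $t$ which end at $\rho'$ is at most $2^{-t}\mu(\rho')$. Summing over $\rho'$ and $t$ gives $\E M\leq2$.
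\end{proof}

\subsection{Reducing the length}

Lovett, Wu and Zhang \cite[Theorem 1.1]{LWZ21} proved that every CNF of width $k$ is within $2^{-D}$ in $L_1$ of a CNF of width $k$ with
\begin{equation}\label{eq:lwz}
(2+D/k)^{O(k)}
\end{equation}
clauses. This is sharp, and it is too large for us when $D$ is of order $\log s$. The sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01,CIP06} uses many CNFs in place of one, and its bounds are linear in the number of variables. We adapt their branching procedure so that $D$ takes the place of that number.

\begin{lemma}\label{lem:sparse}
There is a universal constant $C_0\geq1$ such that the following holds for all integers $k\geq2$ and $D\geq1$. For every CNF $G$ of width at most $k$, there are $M\leq2^{51D}$ CNFs $G_1,\ldots,G_M$ of length at most $k^{C_0k}D$ with
$$\Big\|G-\sum_{a=1}^MG_a\Big\|_{L_1}\leq2^{-D}.$$
\end{lemma}

\begin{proof}
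If $D<k^5$, then \eqref{eq:lwz} gives the result with $M=1$. So let $D\geq k^5$. We may assume that the terms of $G$ are nonempty, as otherwise $G=0$. Put
$$\alpha=(2k)^{10},\qquad\Lambda=D/k^5\geq1,\qquad\theta_i=\frac{\alpha^i}{2k}\in\N\quad(i\geq1).$$
The \emph{weight} of a term $T$ is $\alpha^{-|T|}$, and the weight of a family is the sum of the weights of its members. For a family $\mathcal P$ of terms, let $Z(\mathcal P)$ be the set of points which satisfy none of them.

We run a branching procedure whose states are pairs $\mathcal C\subseteq\mathcal P$ of families of nonempty terms of size at most $k$. Initially $\mathcal P$ consists of the terms of $G$ and $\mathcal C$ is empty. A term is \emph{covered} if it contains a member of $\mathcal C$. If all terms of $\mathcal P$ are covered, we stop at a \emph{good leaf}. If not, but $\mathcal C$ has weight at least $\Lambda$, we stop at a \emph{bad leaf}. Otherwise we choose a shortest uncovered term $T\in\mathcal P$ and do one of the following.

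\begin{itemize}
\item \emph{Branch.} Suppose that some nonempty $H\subsetneq T$ is contained in $\theta_i$ members $T'\in\mathcal C$ of size $|T|$, where $i=|T|-|H|$. Call the terms $T'\setminus H$ \emph{petals} and call $i$ the \emph{type} of the branching. In the left child, add $H$ to $\mathcal P$. In the right child, add to $\mathcal P$ the petals, the term $T\setminus H$, and the singletons formed by the negations of the literals of $H$.
\item \emph{Record.} If there is no such $H$, delete from $\mathcal C$ all terms which contain $T$, and then insert $T$ into $\mathcal C$.
\end{itemize}

A branching partitions $Z(\mathcal P)$ according to whether $H$ is satisfied. Hence the sets $Z(\mathcal P)$ at the leaves partition $\{G=1\}$, and at a good leaf $Z(\mathcal P)=Z(\mathcal C)$. Throughout the procedure $\mathcal C$ is an antichain, covered terms stay covered, and
\begin{equation}\label{eq:deg}
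\#\{T\in\mathcal C:\ H\subseteq T,\ |T|=|H|+i\}\leq\theta_i\qquad\mbox{for all }H\neq\emptyset\mbox{ and }i\geq1.
\end{equation}

\smallskip
\noindent\emph{Claim 1.} Along any path there are at most $3\alpha^k\Lambda$ recordings, at most $B=3k\alpha^k\Lambda$ branchings and at most $P=7k^2\Lambda$ right turns.

\smallskip
\noindent\emph{Proof.} By \eqref{eq:deg}, recording $T$ deletes terms of total weight at most $\sum_{i=1}^{k-1}\theta_i\alpha^{-|T|-i}\leq\frac12\alpha^{-|T|}$. So the weight of $\mathcal C$ grows by at least half the weight of $T$. The weight of $\mathcal C$ never exceeds $\Lambda+1/\alpha$, so all terms recorded along the path have total weight at most $3\Lambda$. This gives the first bound.

After a branching, $\mathcal C$ is unchanged and $\mathcal P$ contains an uncovered term shorter than $T$, namely $H$ or $T\setminus H$. Thus every maximal run of consecutive branchings has length less than $k$ and is followed by a recording. This gives the second bound.

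Now consider a right turn of type $i$. Its $\theta_i$ petals are uncovered at that moment, because $\mathcal C$ is an antichain. A nonempty term $U$ is contained in at most $\alpha^{i-|U|}$ of them: this is clear for $|U|\geq i$, and otherwise follows from \eqref{eq:deg} applied to $H\cup U$. As long as one petal is uncovered, the chosen term has size at most $i$, so every branching has type less than $i$. Hence all these petals get covered before the next right turn of type $i$. The terms $U$ recorded in between therefore satisfy $\sum_U\alpha^{i-|U|}\geq\theta_i$, which means that their total weight is at least $1/(2k)$. So there are at most $1+6k\Lambda\leq7k\Lambda$ right turns of each type. \hfill$\Box$

\smallskip
A leaf is determined by its sequence of turns. By Claim 1, the number of leaves is at most
\begin{equation}\label{eq:leaves}
\sum_{j\leq P}\binom{\lfloor B\rfloor}{j}\leq\Big(\frac{eB}{P}\Big)^P\leq\alpha^{kP}\leq\exp(70k^4\Lambda)\leq2^{51D}.
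\end{equation}

\noindent\emph{Claim 2.} At a bad leaf, $Z(\mathcal P)$ has measure at most $\exp(-64k^8\Lambda)$.

\smallskip
\noindent\emph{Proof.} For some $j\leq k$, the family $\mathcal C'$ of members of $\mathcal C$ of size $j$ has cardinality $m\geq\alpha^j\Lambda/k$. For $y\in\cube$, let $\mathcal C_y$ consist of the terms of $\mathcal C'$ which $y$ satisfies, and put
$$\mu(y)=2^{-j}|\mathcal C_y|,\qquad\Delta(y)=\sum_{T,T'\in\mathcal C_y:\ T\cap T'\neq\emptyset}2^{-|T\cup T'|},$$
where the sum is over ordered pairs and includes $T=T'$. A uniform point $x$ satisfies $T\in\mathcal C_y$ exactly when the random set $\{i:x_i=y_i\}$ contains the variables of $T$. By Janson's inequality \cite[Theorem 2.14]{JLR00}, the probability that $x$ satisfies no term of $\mathcal C_y$ is at most $\exp(-\mu(y)^2/(2\Delta(y)))$, where $0/0$ is read as $0$.

For uniform $y$ we have $\E\mu=4^{-j}m$. By \eqref{eq:deg},
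$$\E\Delta\leq4^{-2j}\sum_{T,T'\in\mathcal C':\ T\cap T'\neq\emptyset}4^{|T\cap T'|}\leq4^{-2j}m\sum_{h=1}^j\binom jh\alpha^{j-h}4^h\leq4^{-2j}m\cdot8k\alpha^{j-1}.$$
By the Cauchy--Schwarz inequality, some $y$ satisfies
$$\frac{\mu(y)^2}{2\Delta(y)}\geq\frac{(\E\mu)^2}{2\E\Delta}\geq\frac{m}{16k\alpha^{j-1}}\geq\frac{\alpha\Lambda}{16k^2}=64k^8\Lambda.$$
The claim follows because $Z(\mathcal P)\subseteq Z(\mathcal C_y)$. \hfill$\Box$

\smallskip
By \eqref{eq:leaves} and Claim 2, the sets at the bad leaves have total measure at most
$$\exp\big((70k^4-64k^8)\Lambda\big)\leq\exp(-k^5\Lambda)\leq2^{-D}.$$
Let $G_1,\ldots,G_M$ be the CNFs defined by the families $\mathcal C$ at the good leaves. By Claim 1, each has length at most $3k\alpha^k\Lambda\leq k^{C_0k}D$.
\end{proof}

\section{Constant depth circuits}\label{sec:5}

\subsection{Detecting short CNF formulas}

Listing $\ms{S}_{n,r}$ takes time about $n^r$, which would cancel our gain. We show that it is enough to guess only a few of the variables. The remaining ones can be confined to a set of size $r^{O(1)}$ by estimating suitable Fourier weights. As in \cite{EI22,EIS23}, one sample of size logarithmic in $n$ serves for all the estimates.

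\begin{proposition}\label{prop:detector}
Let $b,r\in\N$ with $r\geq2b$, and let $\beta=2^{-b}$. Then $\ms{S}_{n,r}$ has a $(\beta,\beta^5/2)$-detector with
\begin{equation}\label{eq:detector}
\msf Q=(r/\beta)^{O(1)}\log(2n)\qquad\mbox{and}\qquad\log\msf T=O\Big(r\log r+\Big(1+\frac{b}{\log r}\Big)\log(2n)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\sigma=1-b/r$, $\tau=1/(4r^4)$ and $a=\lfloor2b/\log r\rfloor$. Since $4^{-t}\leq1-t\leq2^{-t}$ for $t\in[0,\frac12]$, we have
\begin{equation}\label{eq:params}
\beta^2\leq\sigma^r\leq\beta,\qquad r^a\leq\beta^{-2},\qquad\tau^a\geq\beta^{12}.
\end{equation}
Let $v$ be the unknown bounded function. Let $x$ be uniform, and let $z\in\cube$ be independent of $x$, with independent coordinates of mean $\sigma$. For $A\subseteq\{1,\ldots,n\}$ define
\begin{equation}\label{eq:W}
W(A)=\sum_{S\supseteq A}\sigma^{|S|}\hat v(S)^2=\E\Big[v(x)v(xz)\prod_{i\in A}\frac{\sigma(z_i-\sigma)}{1-\sigma^2}\Big],
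\end{equation}
where $xz$ is the coordinatewise product. The second equality follows from $\E_x[v(x)v(xz)]=\sum_S\hat v(S)^2\chi_S(z)$. Each factor of the product in \eqref{eq:W} has modulus at most $r$. By \eqref{eq:params}, Hoeffding's inequality and a union bound, $(r/\beta)^{O(1)}\log(2n)$ independent pairs $(x,z)$ give estimates $\widetilde W(A)$ such that, with probability at least $\frac12$,
\begin{equation}\label{eq:accurate}
|\widetilde W(A)-W(A)|\leq\tau^{a+1}/4\qquad\mbox{whenever }|A|\leq a+1.
\end{equation}
For $|A|\leq a$, let
$$U(A)=\big\{i\notin A:\ \widetilde W(A\cup\{i\})\geq\tau^{|A|+1}/2\big\}.$$
The detector lists the functions $\chi_A\psi$, where $|A|\leq a$, $|U(A)|\leq400r^5$, and $\psi$ is a CNF of length at most $r$ in the variables of $U(A)$. There are at most $(n+1)^ar^{O(r)}$ of these, so \eqref{eq:detector} holds. We now assume \eqref{eq:accurate} and prove that the list has the required property.

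Call $A$ \emph{light} if $W(A)\leq\tau^{|A|}$. If $|A|\leq a$ and $i\notin A\cup U(A)$, then $A\cup\{i\}$ is light by \eqref{eq:accurate}.

\smallskip
\noindent\emph{Claim.} If $A$ is light and $|A|\leq a$, then $|U(A)|\leq400r^5$.

\smallskip
\noindent\emph{Proof.} If $|S|=ry$ with $y\geq24$, then \eqref{eq:params} gives $|S|\sigma^{|S|}\leq ry\beta^y\leq r\beta^{12}\leq r\tau^{|A|}$. Using $\sum_S\hat v(S)^2\leq1$ for these sets, we get
$$\sum_{i\notin A}W(A\cup\{i\})\leq\sum_{S\supseteq A}|S|\sigma^{|S|}\hat v(S)^2\leq24rW(A)+r\tau^{|A|}\leq25r\tau^{|A|}.$$
Each $i\in U(A)$ contributes at least $\tau^{|A|+1}/4$ to the left side. Hence $|U(A)|\leq100r/\tau$. \hfill$\Box$

\smallskip
Suppose that $|\langle v,\phi\rangle|\geq\beta$ for some $\phi\in\ms{S}_{n,r}$. Let $V$ be the set of variables of $\phi$, so $|V|\leq r$. For $A\subseteq V$, let $c(A)$ be the maximum of $|\langle v,\chi_A\psi\rangle|$ over all restrictions $\psi$ of $\phi$ which fix at least the variables in $A$. Such a function $\chi_A\psi$ has $L_2$-norm at most $1$, and its spectrum lies in $\{S:A\subseteq S\subseteq V\}$. Thus
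\begin{equation}\label{eq:cA}
c(A)^2\leq\sigma^{-r}W(A)\leq\beta^{-2}W(A).
\end{equation}
Choose a light set $A\subseteq V$ of largest cardinality such that $c(A)\geq\beta(2r)^{-|A|}$. The empty set qualifies, so $A$ exists. By \eqref{eq:cA},
$$\beta^2(2r)^{-|A|}\leq\tau^{|A|/2}=(2r^2)^{-|A|}.$$
Hence $r^{|A|}\leq\beta^{-2}$, that is, $|A|\leq a$.

Let $\psi$ attain $c(A)$, and let $i_1,\ldots,i_m$ be the elements of $V\setminus(A\cup U(A))$. Writing $\E_i$ for averaging over $x_i$, we have
\begin{equation}\label{eq:telescope}
\psi=\E_{i_1}\cdots\E_{i_m}\psi+\sum_{j=1}^m(\mathrm{Id}-\E_{i_j})\E_{i_1}\cdots\E_{i_{j-1}}\psi.
\end{equation}
The $j$-th summand is $x_{i_j}$ times a signed average of restrictions of $\phi$ which fix $A\cup\{i_j\}$. Its contribution to $\langle v,\chi_A\psi\rangle$ therefore has modulus at most $c(A\cup\{i_j\})$. The set $A\cup\{i_j\}$ is light, so this is less than $\beta(2r)^{-|A|-1}$ by the maximality of $A$. As $m\leq r$, the contribution of the first term in \eqref{eq:telescope} has modulus at least
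$$\tfrac12\beta(2r)^{-|A|}\geq\tfrac12\beta r^{-2a}\geq\tfrac12\beta^5.$$
That term is an average of restrictions $\psi'$ of $\phi$ whose variables lie in $U(A)$. One of them satisfies $|\langle v,\chi_A\psi'\rangle|\geq\beta^5/2$, and $\chi_A\psi'$ is on the list by the Claim.
\end{proof}

\subsection{Proofs of the main results}

We use H{\aa}stad's switching lemma \cite{Has86} in the form stated in \cite[Section 4.4]{OD14}: if $F$ is a CNF or DNF of width at most $w$ and $\rho\sim\ms{R}_p$, then $F_\rho$ has decision tree depth at least $t$ with probability at most $(5pw)^t$.

\begin{proof}[Proof of Theorem \ref{thm:agnostic}]
We may assume that $L$ is large in terms of $d$, since otherwise $n$ is bounded and we can query every point. With $C_0$ from Lemma \ref{lem:sparse}, choose
\begin{gather*}
w=\lceil3L\rceil,\qquad k=\Big\lfloor\frac{\log L}{2C_0\log\log L}\Big\rfloor,\qquad K=\Big\lceil\frac{22(10w)^{d-1}}{k}\Big\rceil,\\
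D=\big\lceil\log(2^{13}K/\e^2)\big\rceil,\qquad\beta=2^{-52D},\qquad r=\lceil\sqrt L\rceil D.
\end{gather*}
For large $L$ we have $2\leq k\leq w$, $k^{C_0k}D\leq r$ and $r\geq104D$. Also $s2^{-w}\leq\e^22^{-L}\leq2^{-D}$. We verify \eqref{eq:hyp} with $\ms{G}=\ms{S}_{n,r}$, and write $\kappa=\kappa_\beta(\,\cdot\,;\ms{S}_{n,r})$.

Let $f\in\ms{C}_{n,d,s}$. A restriction $\rho\sim\ms{R}_{1/K}$ can be generated in $d$ independent stages, each applied to the variables which are still free. The first stage has parameter $1/10$, the next $d-2$ have parameter $1/(10w)$, and the last has parameter
$$p=\frac{10(10w)^{d-2}}{K}\leq\frac{k}{22w}.$$
A gate of height $1$ is a CNF or DNF of width $1$. A gate whose inputs have decision trees of depth at most $w$ is a CNF or DNF of width at most $w$. Apply the switching lemma to the gates of height $j$ at stage $j$, for $j=1,\ldots,d-1$. Outside an event of probability at most $s2^{-w}\leq2^{-D}$, all these gates acquire decision trees of depth at most $w$. The restriction of $f$ after $d-1$ stages then equals $\pm(1-2F)$ for a CNF $F$ of width at most $w$.

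By Lemma \ref{lem:sparse}, every CNF $G$ of width at most $k$ satisfies
$$\kappa(G)\leq2^{-D}+2^{51D}\beta=2\cdot2^{-D}.$$
By Lemma \ref{lem:width}, the expected value of $\kappa$ on the restriction of $F$ at the last stage is therefore at most $4\cdot2^{-D}$. We also have $\kappa(1)\leq\beta$, and $\kappa(f_\rho)\leq1$ on the exceptional event. Altogether,
$$\beta+\E\,\kappa(f_\rho)\leq\beta+2^{-D}+\beta+8\cdot2^{-D}\leq11\cdot2^{-D}\leq\frac{\e^2}{2^9K}.$$

We use the detector of Proposition \ref{prop:detector} with $b=52D$ and $\gamma=\beta^5/2$. For large $L$,
$$\tfrac12\log L\leq D=O_d(\log(L/\e))=O_d(L)\qquad\mbox{and}\qquad\tfrac12\log L\leq\log r\leq2\log L.$$
Since $\log(2n)\leq L$, the bounds \eqref{eq:detector} give
$$\log\msf T=O\Big(\frac{DL}{\log L}\Big)\qquad\mbox{and}\qquad\log\frac{\msf Q+\log\msf T}{\gamma}=O(D).$$
As $K\geq L/\log L$, the running time \eqref{eq:gen-time} is $\exp(O(KD))$. This is \eqref{eq:agn-time}.
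\end{proof}

The top gate of a circuit is handled by the standard combination of a discriminator argument and boosting, as in \cite{Jac97}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f\in\ms{C}_{n,d,s}$ and $M=s+2n$. We can write $f$ as the $\lor$ or the $\land$ of functions $f_1,\ldots,f_m\in\ms{C}_{n,d-1,s}$ with $1\leq m\leq M$. Taking the plus sign for $\lor$ and the minus sign for $\land$, we have the pointwise inequality
$$f\cdot\Big(\sum_{i=1}^mf_i\pm(m-1)\Big)\geq1.$$
If $g$ is bounded and $gf\geq0$, multiply this by $|g|$ and integrate. Since the constants belong to the class, we obtain
\begin{equation}\label{eq:discriminator}
\max_{\phi\in\ms{C}_{n,d-1,s}}\langle g,\phi\rangle\geq\frac{\|g\|_{L_1}}{2M}.
\end{equation}

Let $\eta\in(\frac{\e}{32M},\frac{\e}{16M}]$ be a power of $2$. Start with $u=0$ and repeat the following step $\eta^{-2}$ times. Put $g=(f-u)/2$, which is bounded and satisfies $gf\geq0$. Run the learner of Theorem \ref{thm:agnostic} for $\ms{C}_{n,d-1,s}$ on $g$, with accuracy $\eta$ and failure probability $\eta^2/20$. If $h$ is its output, replace $u$ by $\clip(u+\eta h)$.

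With probability at least $19/20$ all the runs succeed. Suppose that at the start of a step $\PP\{\sign u\neq f\}>\e/2$. Then $\|g\|_{L_1}>\e/4$, so \eqref{eq:discriminator} gives $\langle g,h\rangle\geq\e/(8M)-\eta\geq\eta$. The step therefore decreases $\|f-u\|_{L_2}^2$ by at least $4\eta\langle g,h\rangle-\eta^2\geq3\eta^2$. This cannot happen at every step, so some iterate satisfies $\PP\{\sign u\neq f\}\leq\e/2$. By sampling we find an iterate with error at most $\e$, with probability at least $19/20$.

A query to $g$ costs one query to $f$ and one evaluation of each earlier output. Both $\log(16ns/\eta)$ and $\log(1/\eta)$ are $O(L)$. Hence \eqref{eq:agn-time}, with $d-1$ in place of $d$, bounds the total time by \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:natural}]
Take $\e=1/10$ in Theorem \ref{thm:main}. For large $n$ we have $L\leq2\log s$ and $\frac1d\log n\leq\log L\leq\log n$. Thus $L^{d-1}\log\log L/\log L=O_d(c_d^{d-1}n)$, and the learner runs in time $2^{n/5}$ if $c_d$ is small. Run it for this many steps and reject if it has produced no hypothesis. Otherwise draw $n$ uniform points, and accept if the hypothesis is correct on at least three quarters of them. Members of $\ms{C}_{n,d,s}$ are accepted with probability at least $9/10-o(1)$. With probability $1-o(1)$ the test points are distinct and were not queried before. The values of a random function at such points are independent of the hypothesis, so a random function is accepted with probability $o(1)$.
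\end{proof}

\begin{remark}
The factor $\log\log L$ in \eqref{eq:main} and \eqref{eq:agn-time} comes only from the length $k^{O(k)}D$ in Lemma \ref{lem:sparse}. A version of that lemma with length $2^{O(k)}D$, even with signed coefficients of total modulus $2^{O(D)}$, would remove it. We have not been able to prove such a version. Our algorithms also rely on queries and on the product structure of the measure, and they give no new bound in the random example model.
\end{remark}

\end{document}
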